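\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\md}{\mathbf{D}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof for computing approximate Lewis weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Apers, Gribling and Sidford: for $p \geq 2$, a two-sided $\eps$-approximation of the $\ell_p$-Lewis weights of an $n \times d$ matrix can be found from $\tO(pd/\eps)$ leverage score computations with relative error $O(\eps/(pd))$. We change their post-processing step so that it never increases a weight. Both this step and the averaging algorithm of Lee (PhD thesis, 2016) that precedes it can then be analyzed in a few lines, from the variational formula for a leverage score.
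\end{abstract}

\section{Introduction}

Let $\ma \in \R^{n \times d}$ have rows $a_1^\top,\dots,a_n^\top$. Its \emph{leverage scores} are the numbers
\[
\sigma_i(\ma) := a_i^\top (\ma^\top \ma)^+ a_i, \qquad i \in [n].
\]
They lie in $[0,1]$ and add up to the rank of $\ma$. Their counterparts for the $\ell_p$-norm are the \emph{$\ell_p$-Lewis weights} \cite{Lew78,CP15}, given by the positive solution $w$ of $w = \sigma(\mw^{\frac12-\frac1p}\ma)$, where $\mw = \mathrm{Diag}(w)$. A vector $v$ is a \emph{two-sided $\eps$-approximation} if it solves this equation up to relative error $\eps$ in every coordinate:
\begin{equation} \label{eq:two-sided}
(1-\eps)\,\sigma(\mv^{\frac12-\frac1p}\ma) \leq v \leq (1+\eps)\,\sigma(\mv^{\frac12-\frac1p}\ma).
\end{equation}
We want to find such a vector using \emph{$\eta$-approximate leverage score computations}. Each of these takes a positive diagonal matrix $\md$ and returns all entries of $\sigma(\md\ma)$ to within a factor $1 \pm \eta$. For applications such as \cite{AG23} it matters that $\eta$ does not shrink polynomially with $n$.

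Cohen and Peng \cite{CP15} solved this problem for $p<4$ with a contractive fixed point iteration. For all $p \geq 2$, Lee \cite{Lee16} showed that an average of repeatedly computed leverage scores is a \emph{one-sided} approximation: it satisfies the left inequality of \eqref{eq:two-sided} and has total weight close to $d$. Fazel, Lee, Padmanabhan and Sidford \cite{FLPS22} reached high precision using exact leverage scores. Apers, Gribling and Sidford then proved the following.

\begin{theorem}[{Low-precision Lewis weights \cite[Theorem 1]{AGS24}}] \label{thm:intro}
For every $\ma \in \R^{n \times d}$, $p \geq 2$ and $0<\eps<1$, a vector $v$ satisfying \eqref{eq:two-sided} can be obtained from $\tO(pd/\eps)$ leverage score computations, each of them $O(\eps/(pd))$-approximate.
\end{theorem}

Their algorithm applies one Cohen--Peng step to Lee's output. Their proof quotes Lee's theorem and adds five lemmas. It splits the change of the matrix $\ma^\top\mw^{1-2/p}\ma$ into positive and negative parts, bounds it by an $\ell_1$-distance, compares this with a second $\ell_1$-distance, and bounds the latter using one-sidedness. A separate stability argument handles the error in the last leverage score computation. The theorem reappears, with the same proof strategy, in work of Gribling, Sidford and Zhang \cite[Theorems 3 and 7]{GSZ26}.

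Padmanabhan \cite[Theorem 1.5]{Pad26} recently took a different route, and estimates the true Lewis weights to within $1\pm\eps$ from $O(p\log(pn/\eps))$ computations with error $O(\eps/(p^2\sqrt d))$. This is stronger than Theorem~\ref{thm:intro} for $p = O(\sqrt d)$, but as stated it needs more precise leverage scores for larger $p$. The proof starts from the existence of the true weights, shows that the Kullback--Leibler divergence from them contracts, converts this divergence into a spectral bound, and then extends the analysis to inexact updates.

In this note we give a simpler proof of Theorem~\ref{thm:intro}, for all $p \geq 2$. We clip the final Cohen--Peng step so that it can only lower weights. The associated quadratic form then moves in one direction, and its relative loss is a single sum, bounded directly by the fact that the weights total at most $d$. The argument applies to the computed scores just as well as to exact ones, so it needs no stability lemma. It rests on one formula, \eqref{eq:min} below, which also yields Lee's guarantee in one chain of inequalities. The whole proof uses only the Cauchy--Schwarz inequality, elementary concavity, and the two properties of leverage scores stated above.

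Several ingredients come from earlier work. The two-stage algorithm is that of \cite{AGS24}, apart from the clipping, and our inequality \eqref{eq:loss} is a one-signed form of their Lemma~4. A post-processing step that only lowers weights appears in \cite[Theorem 6]{GSZ26}, for near-minimizers of a log-determinant potential. Averaging and telescoping are due to \cite{Lee16}; see also \cite{CCLY19} and \cite[Appendix A]{JLS22}. Proving concavity by writing a function as a minimum is a standard device in optimal design \cite{Puk06}. Our contribution is the shorter analysis.

\section{Preliminaries}

Inequalities, products, quotients, powers and minima of vectors are taken entrywise. We fix $p \geq 2$ and set $c := \frac p2 - 1 \geq 0$. We may assume that $\ma$ has rank $d$ and no zero rows.\footnote{Zero rows receive weight zero. If the rank is $d'<d$, apply the analysis to $d'$ independent columns, which have the same leverage scores as $\ma$ under every row scaling. The algorithm need not know $d'$: start it from $w^{(1)}_i = 1/n$ and use $\ln n$ in place of $\ln(n/d)$.} For $w \in \R^n_{>0}$ and $x \in \R^d$, write
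\[
\tau(w) := \sigma(\mw^{\frac12-\frac1p}\ma)
\qquad\text{and}\qquad
Q_w(x) := \sum_{j \in [n]} w_j^{1-\frac2p}(a_j^\top x)^2 .
\]
Thus $0<\tau_i(w) \leq 1$ and $\|\tau(w)\|_1 = d$. It is convenient to make all estimates err on the low side.

\begin{definition}[Underestimates]
For $0<\eta<1$, a vector $t$ is an \emph{$\eta$-underestimate} of $\tau(w)$ if $(1-\eta)\tau(w) \leq t \leq \tau(w)$.
\end{definition}

To get one, divide the result of an $\eta/2$-approximate leverage score computation by $1+\eta/2$.

Our tool is the standard variational description of leverage scores.

\begin{lemma} \label{lem:var}
For all $w \in \R^n_{>0}$ and $i \in [n]$,
\begin{align}
w_i^{1-\frac2p}(a_i^\top x)^2 &\leq \tau_i(w)\,Q_w(x) \qquad \text{for all } x \in \R^d, \label{eq:cs}\\
\frac{w_i}{\tau_i(w)} &= \min_{x:\ a_i^\top x = 1} w_i^{\frac2p}\,Q_w(x). \label{eq:min}
\end{align}
\end{lemma}

\begin{proof}
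With $\mh = \ma^\top\mw^{1-2/p}\ma$ we have $Q_w(x) = x^\top\mh x$ and $\tau_i(w) = w_i^{1-2/p}a_i^\top\mh^{-1}a_i$. So \eqref{eq:cs} is the Cauchy--Schwarz inequality $(a_i^\top x)^2 \leq (a_i^\top\mh^{-1}a_i)(x^\top\mh x)$. It is tight for multiples of $\mh^{-1}a_i$, which gives \eqref{eq:min}.
\end{proof}

\section{Main result} \label{sec:main}

Given weights $w$ and a vector $s$ close to $\tau(w)$, we consider the step
\begin{equation} \label{eq:step}
v = w\,(s/w)^{\frac p2}.
\end{equation}
For $s = \tau(w)$ this is the iteration of \cite{CP15}. We use it only with $s \leq w$, and the next lemma describes its effect in that case.

\begin{lemma} \label{lem:lower}
Let $0<s \leq w$, let $r = s/w$, and define $v$ by \eqref{eq:step}. Then
\[
(1-\Delta)\,\frac{s}{\tau(w)} \leq \frac{v}{\tau(v)} \leq \frac{s}{\tau(w)},
\qquad\text{where}\qquad
\Delta := \sum_{j \in [n]}(1-r_j^c)\,\tau_j(w) \leq c\,\big(\|\tau(w)/r\|_1 - d\big).
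\]
\end{lemma}

\begin{proof}
We have $v_j^{1-2/p} = r_j^c\,w_j^{1-2/p}$ and $r_j^c \leq 1$. Hence by \eqref{eq:cs}, for every $x$,
\begin{equation} \label{eq:loss}
0 \leq Q_w(x)-Q_v(x) = \sum_{j \in [n]}(1-r_j^c)\,w_j^{1-\frac2p}(a_j^\top x)^2 \leq \Delta\,Q_w(x).
\end{equation}
That is, $(1-\Delta)Q_w \leq Q_v \leq Q_w$. Multiply by $v_i^{2/p} = r_iw_i^{2/p}$ and minimize over $a_i^\top x = 1$. By \eqref{eq:min} this gives both bounds on $v_i/\tau_i(v)$, the lower one being trivial if $\Delta>1$. The bound on $\Delta$ follows from $1-r_j^c \leq c\ln(1/r_j) \leq c\,(1/r_j-1)$.
\end{proof}

When $s$ is close to $\tau(w)$, the vector $\tau(w)/r$ is close to $w$. A bound on the total weight therefore makes $\Delta$ small.

\begin{theorem}[From one side to two] \label{thm:main}
Let $0 \leq \delta<2/(pd)$, and suppose that $w,s \in \R^n_{>0}$ satisfy
\[
\|w\|_1 \leq d \qquad\text{and}\qquad (1-\delta)\,\tau(w) \leq s \leq \min\{w,\tau(w)\}.
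\]
Then the vector $v$ in \eqref{eq:step} satisfies $(1-\delta pd/2)\,\tau(v) \leq v \leq \tau(v)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower}. Since $\tau(w)/r = w\,\tau(w)/s \leq w/(1-\delta)$, we have $\Delta \leq cd\delta/(1-\delta)$, and so
\[
(1-\Delta)(1-\delta) \geq 1-\delta-cd\delta \geq 1-\delta pd/2 > 0.
\]
As $1-\delta \leq s/\tau(w) \leq 1$, the lemma places $v/\tau(v)$ between $(1-\Delta)(1-\delta)$ and $1$.
\end{proof}

\begin{remark}[The unclipped step]
Although we do not need it, Lemma~\ref{lem:lower} also gives the conversion theorem \cite[Theorem 2]{AGS24} with its original constant. Suppose $\tau(w) \leq (1+\eps)w$ and $\|w\|_1 \leq (1+\eps)d$, where $0<\eps<1$. Put $u = w(\tau(w)/w)^{p/2}$ and $K = (1+\eps)^c$. The claim is that $u/\tau(u)$ lies within $3c\eps Kd$ of $1$. Take $s = \tau(w)/(1+\eps)$, so that $\Delta \leq cd((1+\eps)^2-1) \leq 3c\eps d$. Since $u = (1+\eps)^{p/2}v$ and $\tau$ is invariant under scaling, the lemma gives $K(1-\Delta) \leq u/\tau(u) \leq K$. The claim follows from $1 \leq K \leq 1+c\eps K$.
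\end{remark}

\section{Obtaining two-sided approximations of Lewis weights} \label{sec:alg}

It remains to find weights $w$ to which Theorem~\ref{thm:main} applies. Lee's averaging algorithm \cite[Theorem 5.3.4]{Lee16} provides them, and we derive its guarantee from \eqref{eq:min}.

\begin{lemma} \label{lem:avg}
Let $0<\eta<1$ and let $T \geq \ln(n/d)/\eta$ be a positive integer. Set $w^{(1)}_i = d/n$ for all $i$, and let $w^{(k+1)}$ be an $\eta$-underestimate of $\tau(w^{(k)})$ for $k \in [T]$. Then $w = \frac1T\sum_{k=1}^T w^{(k)}$ satisfies $\|w\|_1 \leq d$ and $w \geq (1-2\eta)\,\tau(w)$.
\end{lemma}

\begin{proof}
Every $w^{(k)}$ has total weight at most $d$, so $w$ does too. By \eqref{eq:min}, the function $u \mapsto u_i/\tau_i(u)$ is a minimum of nonnegative combinations of the weighted geometric means $u_i^{2/p}u_j^{1-2/p}$. It is therefore concave on $\R^n_{>0}$. Jensen's inequality, the definition of $w^{(k+1)}$, and the AM--GM inequality give in turn
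\[
\frac{w_i}{\tau_i(w)}
\geq \frac1T\sum_{k=1}^T\frac{w_i^{(k)}}{\tau_i(w^{(k)})}
\geq \frac{1-\eta}{T}\sum_{k=1}^T\frac{w_i^{(k)}}{w_i^{(k+1)}}
\geq (1-\eta)\bigg(\frac{w_i^{(1)}}{w_i^{(T+1)}}\bigg)^{1/T}.
\]
Since $w_i^{(T+1)} \leq 1$, the right side is at least $(1-\eta)(d/n)^{1/T} \geq (1-\eta)e^{-\eta} \geq 1-2\eta$.
\end{proof}

Algorithm~\ref{alg:main} puts the two stages together.

\begin{algorithm}[ht]
\caption{Averaging followed by one clipped step} \label{alg:main}
\Input{$\ma \in \R^{n \times d}$, $p \geq 2$, $0<\eps<1$}
\Output{$v \in \R^n_{>0}$}
\BlankLine
Set $\eta = \eps/(pd)$, $T = 1+\lfloor\ln(n/d)/\eta\rfloor$, and $w^{(1)} = (d/n,\dots,d/n)$\;
\For{$k = 1,\dots,T$}{
Compute an $\eta$-underestimate $w^{(k+1)}$ of $\tau(w^{(k)})$\;
}
Set $w = \frac1T\sum_{k=1}^T w^{(k)}$ and compute an $\eta$-underestimate $t$ of $\tau(w)$\;
\Return{$v = w\,(s/w)^{p/2}$, where $s = \min\{w,t\}$}
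\end{algorithm}

\begin{theorem}[Correctness of the algorithm] \label{thm:algo}
The output of Algorithm~\ref{alg:main} satisfies $(1-\eps)\,\tau(v) \leq v \leq \tau(v)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:avg} and the choice of $t$, we have $\|w\|_1 \leq d$, and both $w$ and $t$ are at least $(1-2\eta)\tau(w)$. Hence $(1-2\eta)\tau(w) \leq s \leq \min\{w,\tau(w)\}$. Apply Theorem~\ref{thm:main} with $\delta = 2\eta = 2\eps/(pd)$.
\end{proof}

The algorithm makes $T+1 \leq 2+pd\ln(n/d)/\eps$ leverage score computations, each of them $\eps/(2pd)$-approximate, and $O(n)$ further scalar operations per computation. Theorem~\ref{thm:intro} follows.

\begin{remark}[Large $p$]
The same lemmas allow $p$ to be replaced by $\min\{p,1/\eps\}$ in both bounds of Theorem~\ref{thm:intro}. Run the algorithm with $\eta = \eps^2/(4d)$ and $s = \min\{w,(1+\eps)t\}$. As in \cite[Theorem 6]{GSZ26}, this lowers only those weights that are too large by a margin. We now have $1-2\eta \leq s/\tau(w) \leq 1+\eps$. By Lemma~\ref{lem:avg}, the numbers $g_j = w_j-(1-2\eta)\tau_j(w)$ are nonnegative and sum to at most $2\eta d$. If $s_j<w_j$, then $w_j>(1+\eps)(1-\eta)\tau_j(w)$, and so $g_j \geq \eps\,\tau_j(w)$. Therefore
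\[
\Delta \leq \sum_{j:\ s_j<w_j}\tau_j(w) \leq \frac{2\eta d}{\eps} = \frac\eps2 .
\]
Since $2\eta \leq \eps/2$, Lemma~\ref{lem:lower} gives \eqref{eq:two-sided}.
\end{remark}

\end{document}
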